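# When Does Fairness Actor-Critic Learn a Fair Policy? A Sharp Threshold at Four Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fairness Actor-Critic (FAC) algorithm weights each agent's reward by the marginal α-fair utility of its running average reward. We ask whether the policy that FAC outputs is fair. For the mean dynamics with a tabular softmax actor and an exact critic, the answer depends on the number of actions, including those the optimal policy never uses. Suppose the optimum randomizes between two actions in one state, which is the generic form of a stochastic optimum for two agents. With two or three actions per state it attracts an open set of initial conditions, and the utility gap has exact order $t^{-1/2}$ or $t^{-1/6}$. With four or more actions, almost no initial condition leads to it. The threshold does not depend on the transitions, the rewards, α, or the learning rate. In a two-user scheduling problem with $N\ge4$ actions, the running averages converge to the optimum, yet at most times the policy gives one user a share of only $t^{-\beta+o(1)}$, where $\beta=4(N-3)/(9N-6)$. Changing the averaging step from $1/t$ to $2/(t+1)$ restores convergence for every $N$, locally in the general setting and globally in the scheduling problem.**

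## I. Introduction

A fair allocation of a shared resource often requires randomization. A scheduler that serves one user at a time, for instance, may have to split a channel state between two users. Chen, Wang and Lan [1] proposed the Fairness Actor-Critic (FAC) algorithm for such problems, and they list the ability to learn stochastic policies among its advantages. FAC runs an ordinary actor-critic method on the adjusted reward $\sum_k r_{k,t}U'(h_{k,t})$. Here $U$ is the α-fair utility, and $h_{k,t}$ is agent $k$'s average reward since the start of training.

A run of FAC produces both a reward history and a final policy. The rate curves in [1, Fig. 4] describe the history, but the policy is what gets deployed. A sequence of unfair policies can produce a fair history by favoring different users in turn. The analysis in [1] does not separate the two, since it evaluates the running average under a fixed policy. This paper asks when the policy itself becomes fair.

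A linearized calculation suggests the answer. Consider two users under proportional fairness. Two actions serve one user each, and $N-2$ further actions serve nobody. Let $u$ be the difference of the two useful logits and $S$ the accumulated difference in service. The fairness weights pull $u$ back with a force proportional to $S/t$. Meanwhile, the actor keeps lowering the useless logits, and the likelier useful action gains more from this. With unit learning rate and $\kappa=1-2/N$,

$$\dot S\approx u/2,\qquad \dot u\approx-2S/t+\kappa u/t .$$

This is a Bessel equation, and $u$ oscillates with amplitude $t^{\kappa/2-1/4}$. The amplitude decays for $N\le3$ and grows for $N\ge5$. At $N=4$, the outcome depends on nonlinear terms.

We prove the following results for the full nonlinear mean dynamics.

- **A sharp threshold.** In every irreducible MDP whose optimum has a single tie (Definition 1), FAC learns the optimal policy from a set of initial conditions of positive measure if and only if $N\le3$ (Theorem 1). For two agents, generic rewards and $N\ge4$, it almost never converges to any stochastic policy (Corollary 1).
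- **An exact starvation rate.** In the scheduling example with $N\ge4$, the utility of the history tends to the optimum. The utility of the policy tends to $-\infty$ along a set of times of density one (Theorem 2).
- **A repair.** With averaging step asymptotic to $\lambda/t$, the threshold becomes $\lambda>3/2-2/N$. In the scheduling example, $\lambda=2$ gives convergence from every initial condition, for every $N$.

All results concern the continuous-time mean dynamics defined in Section III. The failure therefore arises without sampling noise, critic error or function approximation. We make no claim about the long-run behavior of the sampled recursion.

## II. Related Work

**Running Averages and Fairness.** Gradient schedulers use the same weights as FAC, and their long-run throughputs are optimal [2], [3]. For convex MDPs, Zahavy et al. [4] pair the gradient at the running average with a low-regret policy learner and prove that the averaged occupancy measure becomes optimal. These results concern the history and leave the last policy open.

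**Guarantees for the Last Policy.** Policy gradient methods for concave utilities have global guarantees when the marginal utility is evaluated, or estimated, at the current policy [5], [6]. FAC evaluates it at an average over all past policies. In constrained MDPs, primal-dual iterates are known to oscillate, and optimism or regularization restores convergence [7], [8]. We know of no earlier criterion for the policy of a running-average method to converge that depends on the number of unused actions.

**Softmax and Oscillator Dynamics.** For a fixed reward, softmax policy gradient has error of order $1/t$ [9]. The work closest to our mechanism is that of Barzdukas et al. [10]. They show that, for a fixed bandit reward, the flow amplifies any imbalance between tied optimal actions; see also [11]. The substitution $z=e^{-\theta}$ used below appears in [10]. We determine when this amplification overcomes a restoring fairness signal.

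Our energy functions are of the type used for accelerated gradient flows [12], [13], and averaging by means of enclosed areas is classical [14]. The step $2/(t+1)$ is familiar from the Frank–Wolfe method [15].

## III. Problem Formulation

Consider a finite MDP with state space $\mathcal S$, $N\ge2$ actions per state, $K$ agents, and reward vectors $r(s,a)\in[0,1]^K$. Assume that every stationary policy induces an irreducible chain and that every agent has a positive reward somewhere. Let $d_\pi$ be the stationary distribution of $\pi$, and put

$$\mu_\pi(s,a)=d_\pi(s)\pi(a|s),\qquad x_\pi=\sum_{s,a}\mu_\pi(s,a)r(s,a).$$

The map $\pi\mapsto\mu_\pi$ is a bijection onto a polytope whose vertices are the deterministic policies [16].

The objective is $F(x)=\sum_kU(x_k)$, where $U'(x)=x^{-\alpha}$ and $\alpha>0$. The optimal reward vector $x^*$ is unique by strict concavity, and it is positive because $U'(0+)=\infty$. Write $w^*=\nabla F(x^*)$ and $\operatorname{gap}(x)=F(x^*)-F(x)$.

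The actor is $\pi(a|s)=e^{\theta_{s,a}}/Z_s$, with $Z_s=\sum_ae^{\theta_{s,a}}$. Let $A_{\pi,w}$ be the average-reward advantage function for the scalar reward $\langle w,r\rangle$. We use the standard policy gradient and performance difference identities [16], [17]:

$$\frac{\partial\langle w,x_\pi\rangle}{\partial\theta_{s,a}}=\mu_\pi(s,a)A_{\pi,w}(s,a),\qquad \langle w,x_{\pi'}-x_\pi\rangle=\sum_{s,a}\mu_{\pi'}(s,a)A_{\pi,w}(s,a).\tag{1}$$

For a parameter $\lambda\ge1$, consider the updates

$$h\leftarrow h+\frac{\lambda}{t+\lambda-1}\,(r_t-h),\qquad \theta\leftarrow\theta+\eta\hat A_t\nabla_\theta\ln\pi(a_t|s_t),$$

where $\hat A_t$ estimates the advantage for the weights $\nabla F(h)$. The choice $\lambda=1$ is FAC [1, Algorithm 2], and $\lambda=2$ gives the step $2/(t+1)$. With an exact critic and stationary expectations, the mean dynamics are

$$\dot\theta_{s,a}=\eta\,\mu_\pi(s,a)A_{\pi,w}(s,a),\qquad w=\nabla F(h),\qquad \dot h=\frac\lambda t(x_\pi-h).\tag{2}$$

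An initial condition is a pair $(\theta,h)$ with $h>0$ at $t=1$. Solutions exist for all later times because $h$ is bounded and each $t^\lambda h_k$ is nondecreasing.

The time change $t\mapsto\eta t$ removes $\eta$ from (2) and only moves the starting time. A small learning rate therefore does not make the actor slower than the average. We set $\eta=1$ and allow any positive starting time.

With $z_{s,a}=e^{-\theta_{s,a}}$, Eq. (2) gives

$$\dot z_{s,a}=-\frac{d_\pi(s)A_{\pi,w}(s,a)}{Z_s},\qquad \sum_a\theta_{s,a}=\text{const}.\tag{3}$$

An optimal policy $\pi^*$ maximizes $\langle w^*,x_\pi\rangle$. Hence $\Delta:=-A_{\pi^*,w^*}$ is nonnegative, and it vanishes on the actions that $\pi^*$ uses.

**Definition 1.** The problem has a *single tie* if there is an optimal policy $\pi^*$ such that:

1. $\pi^*$ randomizes in exactly one state $s_0$, between exactly two actions, labeled 1 and 2;
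2. $\Delta(s,b)>0$ whenever $\pi^*(b|s)=0$;
3. the two deterministic policies $\pi^1,\pi^2$ that resolve the randomization have different reward vectors.

By (1), $\pi^*$ is then the only optimal policy. Throughout, we write

$$\kappa=1-2/N,\qquad D=\lambda-1/2,\qquad \tau=t^{-1/2}.$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants independent of time.

## IV. Learning Dynamics and Analysis

We first reduce (2) near a single tie to an oscillator. We then show that its energy gains $\kappa$ and loses at most $D$ on a logarithmic scale, per unit of $\log t$. Finally, we show that the trajectories that escape this balance form a null set.

### A. Reduction to an Oscillator

Assume a single tie. Let $m_s\in\{1,2\}$ be the number of actions that $\pi^*$ uses in state $s$, let $c_s$ be the mean of their logits, and put $c=c_{s_0}$. For each unused pair $(s,b)$, let $y_{s,b}=\exp(\theta_{s,b}-c_s)$. By (3),

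$$Nc+\sum_b\log y_{s_0,b}=\text{const}.\tag{4}$$

Let $T_i=1/d_{\pi^i}(s_0)$ and $u=\theta_{s_0,1}-\theta_{s_0,2}+\log(T_1/T_2)$. Define

$$g=2\sinh\frac u2,\qquad p=\frac1{1+e^{-u}},\qquad f=\sqrt{p(1-p)}=\frac1{\sqrt{4+g^2}}.$$

Then $2p-1=fg$ and $dg/du=1/(2f)$. As functions of $g$, $p'=2f^3$ and $f'=-gf^3$. Stars denote values at $\pi^*$.

The variables $(g,y,h)$ obey a closed system that extends smoothly across $y=0$, with an equilibrium at $(g^*,0,x^*)$. At $y=0$, decomposing the chain into excursions from $s_0$ gives $\mu_\pi=p\mu_{\pi^1}+(1-p)\mu_{\pi^2}$. Thus

$$x_\pi=x^*+(p-p^*)\mathbf e+O(|y|),\qquad \mathbf e=x_{\pi^1}-x_{\pi^2}\ne0,\qquad\langle w^*,\mathbf e\rangle=0 .$$

Also $A_{\pi,w^*}=-\Delta$ at $y=0$, since all these policies share the relative value function of $\pi^*$.

For the unused actions, (2) and (3) give

$$\frac d{dt}\log y=-H(\mathsf a\circ y),\qquad \mathsf a_{s,b}=-\frac{\mu_\pi(s,b)A_{\pi,w}(s,b)}{y_{s,b}} .\tag{5}$$

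Here $\circ$ is the entrywise product, and $H$ is block diagonal with positive definite blocks $I+\mathbf{11}^{\top}/m_s$. The function $\mathsf a$ is smooth in $(g,y,h)$. Fix a neighborhood $\mathcal U$ of the equilibrium on which $\mathsf a_{s,b}\asymp1$ and $-A_{\pi,w}(s,b)\asymp1$ for all unused pairs.

Define a smooth increasing function $\Gamma$, with $\Gamma(0)=g^*$ and $\Gamma'>0$, by

$$\frac{q^2}2=\int_{g^*}^{\Gamma(q)}\frac{p-p^*}{f}\,dg .$$

Put $\omega(q)=f(\Gamma(q))/\Gamma'(q)$. Differentiation gives $p(\Gamma(q))-p^*=\omega(q)q$.

**Lemma 1.** *Let $\rho=ty$. There are smooth time-dependent coordinates $(\zeta,\nu,\rho)$ for $(g,y,h)$, with $\zeta=(q,v)\in\mathbb R^2$ and $\nu\in\mathbb R^{K-1}$, and a number $R_0>0$, with the following property. For each $M$ and all large $t$, the region $|\zeta|\le R_0$, $|\nu|\le1$, $0\le\rho\le M$ lies in $\mathcal U$, and on it*

$$\begin{aligned}
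\dot q&=-\Omega\,\omega v+\epsilon\,\omega\,(\Gamma-g^*)+Q_1/t, &\qquad t\dot\nu&=-D\nu+\tau Q_3,\\
\dot v&=\Omega\,\omega q-Dv/t+Q_2/t, & t\tfrac d{dt}\log\rho&=\mathbf 1-H(\mathsf a\circ\rho),\\
\dot c&=\epsilon f(\Gamma)+O(\tau^3).
\end{aligned}\tag{6}$$

*Here $\omega$ and $\Gamma$ are evaluated at $q$, and $t\epsilon$ is a linear function of $\rho$. The functions $\Omega/\tau$ and $Q_i$ are smooth in $(\zeta,\nu,\rho,\tau)$ up to $\tau=0$. For a constant $\Omega_0>0$,*

$$\Omega=\Omega_0\tau+O\big(\tau^2(|v|+\tau)\big),\qquad |Q_1|+|Q_2|\lesssim(\tau+|\nu|)(\tau+|\nu|+|\zeta|).\tag{7}$$

*Moreover $g=\Gamma(q)+O(\tau^2)$, and the derivatives of $(g,y,h)$ with respect to $(\nu,\rho)$ are $O(\tau)$.*

*Proof.* For an unused action $b$ at $s_0$,

$$\mu_\pi(s_0,b)=y_{s_0,b}\sqrt{\mu_\pi(s_0,1)\mu_\pi(s_0,2)}=\frac{y_{s_0,b}\,f}{\sqrt{T_1T_2}}+O(|y|^2).$$

At any other state, $\mu_\pi(s,b)$ is $y_{s,b}$ times an affine function of $p$, up to $O(|y|^2)$. Set

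$$\epsilon=\frac1{2\sqrt{T_1T_2}}\sum_b\Delta(s_0,b)\,y_{s_0,b}.$$

Write $w=w^*+(w-w^*)$ and apply the second identity in (1) to the first part. Up to terms independent of $g$, this gives

$$\langle w,x_\pi\rangle=p\big(\langle w,\mathbf e\rangle+\ell(y)\big)-2\epsilon f+O(\mathcal E),\qquad \mathcal E=|y|(|y|+|h-x^*|),$$

where $\ell$ is linear. The remainder is smooth, and its $g$-derivative obeys the same bound.

Since $\dot u=2\partial_u\langle w,x_\pi\rangle$, we have $\dot g=(2f^2)^{-1}\partial_g\langle w,x_\pi\rangle$. Also $2\dot c=-\sum_b\dot\theta_{s_0,b}$. Therefore

$$\dot g=f\big[\langle w,\mathbf e\rangle+\ell(y)+\epsilon g\big]+O(\mathcal E),\qquad \dot c=\epsilon f+O(\mathcal E).\tag{8}$$

Decompose $h-x^*=\xi\mathbf e+h_\perp$, where $\mathbf e^\top\nabla^2F(x^*)h_\perp=0$. Write $\operatorname{gap}(x^*+\xi\mathbf e)=\psi(\xi)^2/2$, with $\psi$ smooth and $\psi'(0)>0$. Then

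$$\begin{gathered}\langle w,\mathbf e\rangle=-\psi\psi'+O(|h_\perp|\,|h-x^*|),\\ t\dot\xi=\lambda(p-p^*-\xi)+O(|y|),\qquad t\dot h_\perp=-\lambda h_\perp+O(|y|).\end{gathered}\tag{9}$$

Define

$$L(y)=\frac{\ell(y)+\epsilon g^*}{\psi'(0)},\qquad v=\frac{\psi(\xi)-L(y)}{\sqrt\lambda\,\tau},\qquad \nu=\frac{h_\perp}\tau,\qquad \Omega=\sqrt\lambda\,\tau\psi'(\xi),$$

and $\Omega_0=\sqrt\lambda\,\psi'(0)$. On the region considered, $\xi=O(\tau(|v|+\tau))$, $L=O(\tau^2)$ and $\dot L=O(\tau^4)$. Substituting in (8) and (9), and using $\xi\psi'=\psi+O(\xi^2)$, gives

$$\begin{aligned}\dot g&=-\Omega fv+\epsilon f\,(g-g^*)+O\big(\tau^2(\tau+|\nu|)(\tau+|\nu|+|v|)\big),\\ \dot v&=\Omega(p-p^*)-Dv/t+\tau^3W(g,v,\nu,\rho,\tau),\end{aligned}$$

with $W$ smooth. Finally, define $q$ by

$$\Gamma(q)=g+\tau^2\,\frac{W(g^*,0,0,\rho,0)}{\Omega_0\,p'(g^*)} .$$

In the equation for $v$, this shift cancels the leading part of $\tau^3W$ and leaves $O(\tau^3(\tau+|\nu|+|\zeta|))$. In the equation for $g$, it adds $O(\tau^3|v|+\tau^4)$. Dividing the latter equation by $\Gamma'$ gives the equations for $q$ and $v$ in (6), with the bounds (7). The other equations follow from (5), (8) and (9), and the last assertions follow from the definitions. □

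**Lemma 2.** *If $\pi_t\to\pi^*$, then $\rho\asymp1$, $c=\kappa\log t+O(1)$, $\nu=O(\tau\log t)$ and $\zeta\to0$.*

*Proof.* We have $h\to x^*$, so the trajectory eventually stays in $\mathcal U$. By (3), the variables $z_{s,b}$ of the unused actions of one state have positive, comparable derivatives. Hence they are comparable, and so are the $y_{s,b}$. Eq. (5) now gives $\frac d{dt}(1/y_{s,b})\asymp1$, that is, $\rho\asymp1$. The estimate for $c$ follows from (4), and the one for $\nu$ from (9) and $\lambda\ge1$.

Clearly $q\to0$. To prove $v\to0$, we show $\xi=o(\tau)$. By (8) and (9),

$$\dot g=-f\psi\psi'+O(t^{-1}\log t),\qquad \dot\xi=o(1/t).$$

Suppose $|\xi(t)|\ge\varepsilon t^{-1/2}$ for some $\varepsilon>0$ and arbitrarily large $t$. On $[t,t+\sqrt t]$, the derivative $\dot g$ then has constant sign and size $\gtrsim\varepsilon t^{-1/2}$. This contradicts the convergence of $g$. □

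### B. The Energy Balance

We use one averaging estimate twice. Suppose $\Phi(\varphi,t)$ is $C^1$, is $2\pi$-periodic in $\varphi$, and has zero mean in $\varphi$. Differentiating $\int_0^{\varphi(t)}\Phi(\varphi',t)\,d\varphi'$ along a $C^1$ path gives

$$\Big|\int_{t_1}^{t_2}\Phi\,\dot\varphi\,dt\Big|\le4\pi\sup|\Phi|+2\pi\int_{t_1}^{t_2}\sup_\varphi|\partial_t\Phi|\,dt .\tag{10}$$

Write $(q,v)=R(\cos\varphi,\sin\varphi)$ and $E=R^2/2$.

**Lemma 3.** *After decreasing $R_0$, there is a function $\Theta$ with $1-O(R^2)\le\Theta(R)\le1$ on $(0,R_0]$ such that the following holds. Let $t_1$ be large, depending on $M$. If $\rho\le M$, $|\nu|\le t^{-5/12}$ and $t^{-3/4}\le R\le R_0$ on $[t_1,t_2]$, then $\dot\varphi\asymp\tau$ there and*

$$\log\frac{E(t_2)}{E(t_1)}=c(t_2)-c(t_1)-D\int_{t_1}^{t_2}\Theta(R)\frac{dt}t+O(1).\tag{11}$$

*The error is uniform over all such trajectories and intervals.*

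*Proof.* By (7), $|Q_1|+|Q_2|\lesssim Rt^{-1/12}$. Hence

$$\dot E=\epsilon\,\omega q(\Gamma-g^*)-Dv^2/t+O(Et^{-13/12}),\qquad \dot\varphi=\Omega_0\tau\omega+O(1/t).$$

In this proof, $f$ and $p$ are evaluated at $\Gamma(q)$. Define two weighted areas of the disc $q^2+v^2\le2E$:

$$I_0(E)=\iint\frac{dq\,dv}\omega,\qquad I_1(E)=\iint\frac{f\,dq\,dv}\omega=\iint\Gamma'\,dq\,dv .$$

Let a bar denote the mean over the boundary circle with weight $d\varphi/\omega$. The total weight is $I_0'$. Polar coordinates and Green's theorem give

$$\overline f=\frac{I_1'}{I_0'},\qquad \overline{\omega q(\Gamma-g^*)}=\frac{I_1}{I_0'},\qquad \overline{v^2}=\frac{I_0}{I_0'} .$$

Set $\Theta=\overline f\,I_0/I_1$. Then

$$\frac d{dt}(\log I_1-c)=-\frac{D\Theta}t+\frac\Xi t+O(t^{-13/12}),$$

where

$$\Xi=t\epsilon\Big[\frac{I_1'}{I_1}\,\omega q(\Gamma-g^*)-f\Big]-D\Big[\frac{I_1'}{I_1}v^2-\Theta\Big].$$

The three identities give $\overline\Xi=0$. The function $\Xi$ is smooth in $(\varphi,R,t\epsilon)$, including at $R=0$. Both $R$ and $t\epsilon$ have time derivative $O(1/t)$.

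Apply (10) to $\Phi=\tau\Xi/(\Omega_0\omega)$. We have $\Phi\dot\varphi=\Xi/t+O(\tau^3)$ and $\partial_t\Phi=O(\tau^3)$, so $\int\Xi\,dt/t=O(1)$. Since $I_1\asymp E$, this proves (11).

It remains to bound $\Theta$. Since $p-p^*=\omega q$, we have $\overline p=p^*$. The function $f=\sqrt{p(1-p)}$ is strongly concave in $p$, so $f^*-\overline f\asymp R^2$. As $\overline f$ is smooth in $R$, it is therefore decreasing for small $R>0$. The ratio $I_1/I_0$ is a weighted mean of $\overline f$ over smaller circles. Hence $\overline f\le I_1/I_0\le f^*$, which gives both bounds. □

The inequality $\Theta\le1$ will decide the critical case $N=4$. Lemma 3 does not cover trajectories with $\pi_t\to\pi^*$ and $R=O(t^{-3/4})$. We call these *exceptional*.

**Lemma 4.** *If $D-\kappa\le1/2$, the initial conditions of exceptional trajectories form a Lebesgue null set.*

*Proof.* Let $\mathcal N_{M,T}$ be the set of states at time $T$ whose trajectories satisfy

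$$|\zeta|\le t^{-2/3},\qquad|\nu|\le t^{-5/12},\qquad 1/M\le\rho\le M\qquad\text{for all }t\ge T .$$

This set is closed. By Lemma 2, each exceptional trajectory passes through $\mathcal N_{M,T}$ for some integer $M$ and all large integers $T$. The flow between two finite times is a diffeomorphism onto its image. By Fubini's theorem, it suffices to show that, for $T$ large in terms of $M$, the value of $(\nu,\rho)$ determines $\zeta$ on $\mathcal N_{M,T}$.

Take two such trajectories with equal $(\nu,\rho)$ at time $T$. Let $\hat\zeta,\hat\nu,\hat l$ be their differences in $\zeta,\nu,\log\rho$. Put

$$B=\sup_{t\ge T}(t/T)^{1/4}|\hat\zeta(t)|<\infty,\qquad \sigma^2=|\hat\nu|^2+\hat l^\top H^{-1}\hat l .$$

By Lemma 1, the two values of $\mathsf a$ differ by $O(|\hat\zeta|+\tau\sigma)$. Each coordinate of the difference in $\rho$ is the corresponding coordinate of $\hat l$ times a number in $[1/M,M]$. For large $T$, Eq. (6) therefore gives

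$$\tfrac t2\tfrac d{dt}\sigma^2\le-C^{-1}\sigma^2+C\sigma|\hat\zeta| .$$

Since $\sigma(T)=0$, we obtain $\sigma\lesssim B$.

By (7), the first derivatives of $Q_1,Q_2$ vanish where $\zeta=\nu=\tau=0$. They are thus $O(t^{-5/12})$ in the present region. Subtracting the equations for $\zeta$ yields

$$\frac{d\hat\zeta}{dt}=\begin{pmatrix}a_1&-\omega_0\tau\\ \omega_0\tau&a_2\end{pmatrix}\hat\zeta+O\big(t^{-7/6}|\hat\zeta|+t^{-17/12}\sigma\big).\tag{12}$$

Here $\omega_0=\Omega_0\omega(0)$, $a_2=-D/t$, and $a_1=\epsilon f^*=\dot c+O(\tau^3)$ is taken along the first trajectory. The error term in (12) is $O(Bt^{-7/6}(t/T)^{-1/4})$.

Let $X$ solve the homogeneous part of (12), and set

$$V=X_1^2+X_2^2+kX_1X_2,\qquad k=\frac{a_2-a_1}{\omega_0\tau}.$$

Then $k=O(\tau)$ and $\dot k=O(\tau^3)$, and direct differentiation gives $\dot V=(a_1+a_2)V+\dot kX_1X_2$. By (4), $c(t')-c(t)=\kappa\log(t'/t)+O(1)$. Hence, for $T\le t\le t'$,

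$$|X(t)|\lesssim(t'/t)^{(D-\kappa)/2}|X(t')|\le(t'/t)^{1/4}|X(t')| .$$

Apply variation of constants to (12) backward from infinity. The boundary term vanishes because $\hat\zeta=O(t^{-2/3})$. We get

$$|\hat\zeta(t)|\lesssim B\int_t^\infty(s/t)^{1/4}s^{-7/6}(s/T)^{-1/4}ds\lesssim B\,(t/T)^{-1/4}t^{-1/6}.$$

The constants do not depend on $T$. Thus $B\lesssim T^{-1/6}B$, which forces $B=0$ for large $T$. □

### C. The Convergence Threshold

**Theorem 1.** *Assume a single tie. For all $\alpha>0$, $\eta>0$ and $\lambda\ge1$, the dynamics (2) satisfy the following.*

*(a) If $\lambda\le3/2-2/N$, the initial conditions with $\pi_t\to\pi^*$ form a null set. All others have $\limsup_t\operatorname{gap}(x_{\pi_t})>0$.*

*(b) If $\lambda>3/2-2/N$, then $\pi_t\to\pi^*$ on a nonempty open set of initial conditions.*

*(c) For FAC ($\lambda=1$), case (b) occurs exactly when $N\le3$. For almost every initial condition with $\pi_t\to\pi^*$,*

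$$0<\limsup_{t\to\infty}\;t^{(4-N)/(2N)}\operatorname{gap}(x_{\pi_t})<\infty .$$

*Proof.* The condition in (a) is $\kappa\ge D$. In both (a) and (c) we have $D-\kappa\le1/2$, so Lemma 4 lets us discard exceptional trajectories.

Consider a convergent trajectory that is not exceptional. By Lemmas 2 and 3 and $\Theta\le1$, for large $t_1$,

$$E(t)\ge C^{-1}E(t_1)(t/t_1)^{\kappa-D}\tag{13}$$

as long as $R$ has stayed above $t^{-3/4}$ since time $t_1$. The constant $C$ does not depend on $t_1$. Since $t^{3/4}R$ is unbounded, we can choose $t_1$ with $t_1^{3/2}R(t_1)^2>4C$. Then (13) keeps $R$ above $2t^{-3/4}$, so (11) and (13) hold for all later times.

If $\kappa\ge D$, Eq. (13) contradicts $E\to0$. This proves the first claim of (a). The second follows from compactness of the policy set and uniqueness of $\pi^*$.

For the rate in (c), we have $\kappa<D$ and $\Theta\to1$, so (11) shows that $E$ decays polynomially. Then $\int(1-\Theta)\,dt/t<\infty$, and (11) gives $E\asymp t^{\kappa-D}$. Moreover,

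$$\operatorname{gap}(x_{\pi_t})=\tfrac12\psi\big(\omega(q)q\big)^2+O(1/t),$$

and the first term is comparable to $R^2\cos^2\varphi$. Since $\varphi\to\infty$ and $D-\kappa=(4-N)/(2N)$, the rate follows.

For (b), start near the equilibrium, with all $y_{s,b}$ positive and with ratios less than 2. While the trajectory stays in $\mathcal U$, the argument of Lemma 2 gives $\frac d{dt}(1/y_{s,b})\asymp1$, with constants depending only on $\mathcal U$. For small initial $y$, it follows that $\rho\le M$ and $y_{s,b}(t_1)/y_{s,b}(t_2)\lesssim t_2/t_1$ for $t_1\le t_2$, again with uniform constants. By (4),

$$c(t_2)-c(t_1)\le\kappa\log(t_2/t_1)+O(1).$$

Since $D>\kappa$, we may decrease $R_0$ so that $D\Theta-\kappa\ge2\delta$ for some $\delta\in(0,3/4)$. Fix a large $T$. By continuous dependence, initial conditions close enough to the equilibrium stay in $\mathcal U$ until time $T$ and satisfy $R(T)<T^{-3/4}$ and $|\nu(T)|<T^{-5/12}$.

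While $R\le R_0$, the bound $|\nu|\le t^{-5/12}$ persists by (6), because $D\ge1/2$. If $R(t)>t^{-3/4}$, apply (11) from the last earlier time $t_1$ with $R(t_1)=t_1^{-3/4}$. This gives

$$R(t)\le Ct_1^{-3/4}(t/t_1)^{-\delta}\le Ct^{-\delta},$$

with $C$ independent of $T$. For large $T$, therefore, $R$ never reaches $R_0$. Hence $R\to0$ and $y\to0$, so $\pi_t\to\pi^*$. □

For two agents, the hypothesis of Theorem 1 holds for almost every problem that needs randomization.

**Corollary 1.** *Let $K=2$, $N\ge4$ and $\lambda=1$, and fix the transitions. For almost every reward table with entries in $(0,1)$, the optimal policy is unique and is the only possible limit of $\pi_t$. If it is not deterministic, then $\pi_t$ has no limit for almost every initial condition.*

*Proof.* For almost every reward table, the linear map $\mu\mapsto x$ has rank $\min\{2,j\}$ on each $j$-dimensional face of the occupancy polytope. By (1), the face maximizing $\langle w^*,x\rangle$ consists of the policies supported on $\{\Delta=0\}$. Its dimension is $|\{\Delta=0\}|-|\mathcal S|$. Its image lies in a line, so it is a vertex or an edge on which $\mu\mapsto x$ is injective. The optimum is therefore unique, and if it is not deterministic it is a single tie.

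Suppose $\pi_t\to\pi^\infty$. Then $h\to x_{\pi^\infty}>0$, and the advantages converge to some $A^\infty$. If $A^\infty(s,a)>0$, then (3) and $z_{s,a}>0$ give $\int dt/Z_s<\infty$. Every $z_{s,b}$ then has a finite limit. These limits are positive because $\prod_bz_{s,b}$ is constant. Thus $Z_s$ is bounded, contradicting $\int dt/Z_s<\infty$.

Hence $A^\infty\le0$. By (1) and concavity, $\pi^\infty$ is optimal. Theorem 1(a) completes the proof. □

**Remark 1.** The proof of [1, Theorem 1] uses the fact that $h\to x_\pi$ when $\pi$ is held fixed. In (2), the policy near a tie completes an oscillation in time of order $\sqrt t$, while $h$ averages over time of order $t$. Corollary 1 shows that the convergence conclusion of that theorem does not extend to the mean dynamics of FAC.

## V. Evaluation on Wireless Scheduling

We now determine analytically what FAC does when its policy fails to converge.

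**Problem formulation.** Two users share a static channel, and $\alpha=1$. Action $k\in\{1,2\}$ gives rate $r_k>0$ to user $k$ and nothing to the other user. The remaining $N-2$ *idle* actions deliver nothing; they may represent transmission modes that the channel cannot support. The optimum serves each user with probability $1/2$ and is a single tie.

Write $\pi_1,\pi_2$ for the current service probabilities. Call an initial condition *balanced* if $\theta_1=\theta_2$ and $h_1/r_1=h_2/r_2$.

**Theorem 2.** *In this problem $h(t)\to x^*$ for every $\eta>0$, $\lambda\ge1$ and initial condition. Furthermore:*

*(a) If $\lambda\ge2-3/N$, then $\pi_t\to\pi^*$ from every initial condition.*

*(b) Suppose $\lambda\le3/2-2/N$ and the initial condition is not balanced. Put*

$$\beta=\frac{4\,((2-\lambda)N-3)}{3\,(3N-2)}>0 .$$

*Then $0<\liminf_t t^\beta\min(\pi_1,\pi_2)<\infty$. Along a set of times of density one,*

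$$\min(\pi_1,\pi_2)=t^{-\beta+o(1)},\qquad \operatorname{gap}(x_{\pi_t})=(\beta+o(1))\log t .$$

*Proof.* **Step 1: Exact equations.** Rescaling $h_k$ lets us take $r_1=r_2=1$. Keep $c,g,f,y$ from Section IV, where now $T_1=T_2=1$. The other oscillator variables are redefined below.

Let $Y=\sum_by_b$. The total idle probability $\pi_0$ satisfies $\pi_0=(1-\pi_0)fY$. Put

$$\Sigma=h_1+h_2,\quad \xi=\frac{h_1-h_2}\Sigma,\quad \chi=\frac{1-\pi_0}\Sigma,\quad J=\frac{\pi_1}{h_1}+\frac{\pi_2}{h_2},\quad G(\xi)=-2\log(1-\xi^2).$$

The actor equations are $\dot\theta_k=\pi_k(1/h_k-J)$ for $k=1,2$ and $\dot\theta_b=-\pi_bJ$ for idle $b$. Since $1/h_1-1/h_2=-G'/\Sigma$, we obtain

$$2\dot c=\pi_0J,\qquad \dot g=-\chi fG'+\dot c\,g,\qquad t\dot\xi=\lambda\chi(fg-\xi),\qquad t\dot\Sigma=\lambda(1-\pi_0-\Sigma).\tag{14}$$

Let $E=R^2/2=g^2/2+tG/\lambda$. Using $\xi G'\ge2G$ and $\lambda\ge1$,

$$\dot E=\dot c\,g^2+G/\lambda-\chi\xi G'\le\dot c\,g^2+(1-2\chi)G.\tag{15}$$

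**Step 2: The history converges.** First let $N\ge3$. Then $c$ increases and $Y$ decreases, so $1-\pi_0\gtrsim1$ and $J\gtrsim1$. By (3), the idle variables $z_b$ have the same positive derivative and stay comparable. Eq. (4) then gives $Y\asymp e^{-c/\kappa}$.

Suppose $c$ were bounded. Then $\int\pi_0\,dt<\infty$ and $\Sigma\to1$, so eventually $1-2\chi\le2\pi_0$. By (15), $\dot E\lesssim(\dot c+\pi_0)E$, so $E$ is bounded. But then $\pi_0\asymp fY\gtrsim1$, a contradiction. Hence $c\to\infty$, $\pi_0\to0$ and $\Sigma,\chi\to1$. For $N=2$, $c$ is constant, $Y=\pi_0=0$, and again $\Sigma,\chi\to1$.

The balanced set is $\{R=0\}$. It is invariant, and on it we now have $\pi_t\to\pi^*$ and $h\to x^*$. Assume from here on that $R>0$, and consider large $t$, so that $\dot E\le\dot c\,g^2$.

For $N=2$, this bounds $R$. For $N\ge3$, it gives both $\dot R\le\dot cR$ and $\dot R\le\dot c|g|\le JY$. The first inequality yields $R\lesssim e^c$, hence $Y\lesssim R^{-1/\kappa}$. The second then yields $\frac d{dt}R^{1+1/\kappa}\lesssim J$. Since

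$$\frac{\lambda J}t=\frac d{dt}\log(t^{2\lambda}h_1h_2),$$

we have $\int^tJ=O(t\log t)$. As $\kappa<1$, in all cases there is $\delta\in(0,1/2)$ with $R=O(t^{1/2-\delta})$. Thus $\xi=O(t^{-\delta})$, $h\to x^*$ and $J\to2$.

For $N\ge3$, we also get

$$\frac d{dt}e^{c/\kappa}\asymp f,\qquad t^{-1/2+\delta}\lesssim f\le\tfrac12 .\tag{16}$$

Together with (14), this gives the following estimates, which also hold for $N=2$:

$$c\le\kappa\log t+O(1),\quad Y=O(t^{-1/2-\delta}),\quad \chi=1+O(t^{-\delta}),\quad \dot c=Yf\,(1+O(t^{-\delta})).\tag{17}$$

**Step 3: The energy balance at every amplitude.** Write $G=\psi^2/2$ with $\psi'(0)=2$. Put $v=\psi/(\sqrt\lambda\tau)$ and $\Omega=\sqrt\lambda\tau\chi\psi'$. Then $R^2=g^2+v^2$, and (14) becomes

$$\dot g=-\Omega fv+\dot c\,g,\qquad \dot v=\Omega fg-(D+O(t^{-\delta}))\,v/t .$$

In polar coordinates $(g,v)=R(\cos\varphi,\sin\varphi)$, Eqs. (16) and (17) give

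$$\frac d{dt}(\log E-c)=\dot c\cos2\varphi-\frac{2D+O(t^{-\delta})}t\sin^2\varphi,\qquad \dot\varphi=2\sqrt\lambda\,\tau f\,(1+O(t^{-\delta})).\tag{18}$$

Define

$$\Theta(R)=\frac{\int_0^{2\pi}2\sin^2\varphi\,\sqrt{4+R^2\cos^2\varphi}\,d\varphi}{\int_0^{2\pi}\sqrt{4+R^2\cos^2\varphi}\,d\varphi}.$$

Increasing $R$ multiplies the weight by a strictly increasing function of $\cos^2\varphi$, so $\Theta$ is strictly decreasing. Also $\Theta(0)=1$, $\Theta(R)=2/3+O(1/R)$, and $R\Theta'(R)$ is bounded.

Apply (10) to the zero-mean function

$$\Phi=\frac1{2\sqrt\lambda}\Big[Y\sqrt t\cos2\varphi-D\tau\,(2\sin^2\varphi-\Theta(R))\sqrt{4+R^2\cos^2\varphi}\Big].$$

Since $|\dot Y|\lesssim Y\dot c$ and $|\dot R|\lesssim R(\dot c+1/t)$, we have $\Phi=O(t^{-\delta})$ and $|\partial_t\Phi|\lesssim t^{-\delta}(\dot c+1/t)$. The last expression is integrable, because $c$ is nondecreasing and $O(\log t)$. By (18), it also bounds the difference between $\Phi\dot\varphi$ and $\frac d{dt}(\log E-c)+D\Theta/t$. Therefore

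$$R^2\asymp e^{c}\,t^{-\kappa}\Lambda^{2+\kappa},\qquad\text{where }\ \log\Lambda(t)=\frac1{2+\kappa}\int^t(\kappa-D\Theta(R))\frac{ds}s .\tag{19}$$

**Step 4: Part (a).** The hypothesis is $\kappa\le2D/3$, so $\Lambda$ decreases. By (17) and (19), $R^2\lesssim\Lambda^{2+\kappa}$, and $R$ is bounded. Then $\Theta(R)$ stays above a constant larger than $2/3$. Hence $\Lambda\to0$, $R\to0$ and $\pi_t\to\pi^*$.

**Step 5: Part (b).** The hypothesis is $\kappa\ge D$, so $\Lambda$ increases.

By (17) and (18), a revolution of $\varphi$ starting at time $t$ lasts $O(t^{1-\delta})$ and changes $c$ by $O(t^{-\delta})$. It therefore changes $t$ and $R$ by factors $1+o(1)$. Using (18) again, its duration is $\asymp\sqrt t\,(1+R)$, and the integral of $f$ over it is $\asymp\sqrt t$. Summing (16) over revolutions gives

$$e^{c/\kappa}\asymp t\,j(t),\qquad j(t)=\frac1t\int^t\frac{ds}{1+R}.$$

Put $m=j\Lambda$. By (19), $R\asymp m^{\kappa/2}\Lambda$. Since $\Lambda\gtrsim1$,

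$$\frac{t\dot m}m=\frac1{j(1+R)}-1+\frac{t\dot\Lambda}\Lambda,\qquad m^{1+\kappa/2}\lesssim j(1+R)\lesssim m+m^{1+\kappa/2}.$$

As $0\le t\dot\Lambda/\Lambda\le1/2$, the quantity $m$ increases when it is small and decreases when it is large. Thus $m\asymp1$ and $R\asymp\Lambda$.

In particular $R\gtrsim1$, so $\Theta(R)$ stays below a constant smaller than 1. By (19), $\Lambda$ and $R$ then grow at least polynomially. Hence $\int(\Theta-2/3)\,dt/t$ converges, and

$$R^2\asymp\Lambda^2\asymp t^{2(\kappa-2D/3)/(2+\kappa)}=t^\beta .$$

Finally, $\min(\pi_1,\pi_2)\asymp f^2=1/(4+R^2\cos^2\varphi)$, which gives the lower limit. By (18), the fraction of a revolution spent with $|\cos\varphi|\le1/\log t$ is $O(1/\log t)$. At all other times, $\min(\pi_1,\pi_2)=t^{-\beta+o(1)}$. The identity $\operatorname{gap}(x_{\pi_t})=-\log(4\pi_1\pi_2)$ completes the proof. □

**Evaluation results.** Table I collects the consequences of Theorems 1 and 2 for this problem. The running averages converge to the optimum in every row, so their convergence cannot certify the policy.

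| Actions $N$ | FAC, step $1/t$ | Step $2/(t+1)$ |
|---|---|---|
| 2 | converges, peak gap $\asymp t^{-1/2}$ | converges |
| 3 | converges, peak gap $\asymp t^{-1/6}$ | converges |
| 4 | smaller share $t^{-2/15+o(1)}$ | converges |
| 5 | smaller share $t^{-8/39+o(1)}$ | converges |
| large | share exponent $\beta$ tends to $4/9$ | converges |

Table I: Behavior of the output policy. The gap rates hold for almost every initial condition. The shares hold at a density-one set of times for every unbalanced initial condition.

## VI. Conclusions

Near a single tie, the mean dynamics of FAC form a weakly damped oscillator. The running average removes energy at rate $1/2$ per unit of $\log t$, and the elimination of unused actions adds energy at rate $1-2/N$. The policy can generically converge only when $N\le3$. With more actions, a fair history can coexist with an output policy whose utility is arbitrarily poor. Giving recent rewards more weight increases the damping and restores convergence.

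Three cases are not settled here: optima with several ties, which can occur with three or more agents; the global behavior of the scheduling problem for $3/2-2/N<\lambda<2-3/N$; and the long-run effect of sampling noise.

## References

[1] J. Chen, Y. Wang, and T. Lan, "Bringing fairness to actor-critic reinforcement learning for network utility optimization," in *IEEE INFOCOM*, 2021.

[2] H. J. Kushner and P. A. Whiting, "Convergence of proportional-fair sharing algorithms under general conditions," *IEEE Transactions on Wireless Communications*, vol. 3, no. 4, pp. 1250–1259, 2004.

[3] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Operations Research*, vol. 53, no. 1, pp. 12–25, 2005.

[4] T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh, "Reward is enough for convex MDPs," in *NeurIPS*, 2021.

[5] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang, "Variational policy gradient method for reinforcement learning with general utilities," in *NeurIPS*, 2020.

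[6] S. Ganesh and V. Aggarwal, "Breaking the bias barrier in concave multi-objective reinforcement learning," arXiv:2603.08518, 2026.

[7] T. Moskovitz, B. O'Donoghue, V. Veeriah, S. Flennerhag, S. Singh, and T. Zahavy, "ReLOAD: Reinforcement learning with optimistic ascent-descent for last-iterate convergence in constrained MDPs," in *ICML*, 2023.

[8] M. Lu, M. Q. Lin, M. Chen, and S. Vaswani, "Last-iterate convergence for constrained MDPs: From dual descent to primal-dual," arXiv:2610.39524, 2026.

[9] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans, "On the global convergence rates of softmax policy gradient methods," in *ICML*, 2020.

[10] J. Barzdukas, J. Peck, J. Schulz, P. Rauba, S. Basart, and L. Wells, "Demonstrating generalization failures via mixtures of conditional policies," arXiv:2607.03478, 2026.

[11] A. Sinha, S. Elango, and D. Liu, "Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling," arXiv:2601.21669, 2026.

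[12] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *Journal of Machine Learning Research*, vol. 17, 2016.

[13] W. Krichene, A. Bayen, and P. L. Bartlett, "Accelerated mirror descent in continuous and discrete time," in *NeurIPS*, 2015.

[14] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[15] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[16] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[17] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour, "Policy gradient methods for reinforcement learning with function approximation," in *NeurIPS*, 1999.
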